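\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\mb}[1]{\mathbb #1}
\newcommand{\mc}[1]{\mathcal #1}
\newcommand{\ND}{\mathrm{NDrank}}

\begin{document}

\title{Short Proofs for the Nondecreasing Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives elementary proofs of McCormack's main results on the nondecreasing (ND) rank. One matrix, which takes differences along the arrows of a Hasse diagram, determines when ND factorization reduces to nonnegative factorization, carries out the reduction, and exposes monotone tensors that have no ND factorization. No classification of extremal rays and no duality theory for tensor products of cones is needed. The lower bound $2(p-1)$ on the maximum ND rank of a $p \times p$ matrix under collider orderings is obtained from an explicit matrix and a counting argument. Changing two parameters in that argument gives the bound $(p-\lceil \log_2 p\rceil)^2$, which is asymptotically sharp.
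\end{abstract}

\section{Introduction}

A nonnegative factorization writes a matrix or tensor as a sum of outer products of nonnegative vectors \cite{Gillis}. McCormack \cite{McCormack} studied the variant in which each vector must also be nondecreasing along a given partial order, and called the least number of terms the nondecreasing (ND) rank.

The main result announced in \cite{McCormack} is spread over Theorems 2--5 of that paper. The order cones are simplicial exactly when the posets have no colliders. In that case the ND rank is the nonnegative rank of a transformed tensor. When at most one poset has a collider, the tensors of finite ND rank are described by explicit facet inequalities. Finally, a monotone tensor with no ND factorization exists exactly when two or more of the posets are non-trivial. The longest argument on ranks in \cite{McCormack} is that of its Theorem 7, which shows that colliders can raise the ND rank of a $p\times p$ matrix to at least $2(p-1)$. Since no single statement there is labelled as the main theorem, we prove both of these results in full.

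The original proof of the first result imports three theorems: the classification of the extremal rays of an order cone \cite{GarciaMiranda}, the description of the extremal rays of a tensor product of cones, and a duality theorem for such products (see \cite{deBruyn}). It continues with a count of connected upsets and three lemmas on M\"obius transforms. We count arrows instead. The matrix of differences along the arrows of the Hasse diagram, with a least element adjoined, is injective and is square precisely when there are no colliders. All parts of the result follow quickly from this. Three familiar ingredients remain, and each is proved where it is used. These are Stanley's correspondence between facets and covering relations \cite{Stanley}, the expansion of a tensor in the generators of a simplicial cone (the standard idea behind the duality theorem), and the change of variables in \cite[Thm 4]{McCormack}.

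The original proof of the second result picks generic points in two opposite facets of a cone over a cube. It expands a factorization over all pairs of extremal rays, shows that only diagonal pairs occur, and applies a dimension argument in each facet. The closest other work is that of Donohue and Wolfe \cite{DonohueWolfe}. Their classical Carath\'eodory number for two parties, each with $p-1$ binary measurements, is this same maximum rank. They record the value $4$ for $p=3$, and their Appendix B obtains lower bounds from perfect correlations and a count of degrees of freedom. Like both of these arguments, ours uses vanishing sums of nonnegative terms to constrain a factorization. The new element is an explicit test matrix that needs neither genericity nor a dimension count. It has $mn$ positive statistics, and a rank-one term can contribute to only one of them, as in the fooling set bound for the nonnegative rank \cite{Gillis}. This also shows that the maximum rank is $(1-o(1))p^2$.

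Section \ref{sec:notation} fixes notation. Sections \ref{sec:cone} and \ref{sec:reduction} prove the first result, and Section \ref{sec:collider}, which can be read independently of them, proves the second. For completeness, the rest of Section \ref{sec:max} derives Theorems 6, 8 and 9 of \cite{McCormack} by condensed versions of known arguments. No result of \cite{McCormack} is assumed.

\section{Notation and Preliminaries}
\label{sec:notation}

Posets are finite and non-empty, and $x \lessdot y$ means that $y$ covers $x$. The Hasse diagram has an arrow from $x$ to $y$ for each such pair. A poset is \textbf{trivial} if there are no arrows, and it has a \textbf{collider} if some element covers two others. The \textbf{order cone} $\mc{C}(\mc{Q}) \subset \mb{R}^{\mc{Q}}$ is the set of nonnegative, nondecreasing functions on the poset $\mc{Q}$. We write $[p] = \{1,\ldots,p\}$, and $\bl{e}_i$ for a standard basis vector.

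Throughout, $\mc{P} = \mc{P}_1 \times \cdots \times \mc{P}_k$ carries the product order and $p_j = |\mc{P}_j|$. An \textbf{ND factorization} of $\bl{T} \in \mb{R}^{\mc{P}}$ is an expression
\[
\bl{T} = \sum_{i=1}^r \otimes_{j=1}^k \bl{v}^{(ij)}, \qquad \bl{v}^{(ij)} \in \mc{C}(\mc{P}_j),
\]
and $\ND(\bl{T})$ is the least possible $r$. Using nonnegative orthants in place of the order cones gives $\mathrm{rank}_+(\bl{T})$. The tensors of ND rank at most $r$ form the set $\mc{N}_{\leq r}$, and those of finite ND rank form the cone $\mc{N}_{<\infty}$. The maximum ND rank is taken over $\mc{N}_{<\infty}$. Sums and products of nonnegative, nondecreasing functions are again of this kind, so $\mc{N}_{<\infty} \subseteq \mc{C}(\mc{P})$.

We use two textbook facts \cite{Ziegler}. Every facet of a cone defined by finitely many linear inequalities is cut out by one of them. A pointed, full-dimensional polyhedral cone in $\mb{R}^p$ is simplicial, that is, generated by a basis, if and only if it has exactly $p$ facets.

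\section{Differences and the Geometry of the Order Cone}
\label{sec:cone}

Adjoin a least element $0$ to $\mc{Q}$ to form $\mc{Q}'$, and let $\mc{E}$ be the set of arrows of $\mc{Q}'$. Define the \textbf{difference matrix} $\bl{D}: \mb{R}^{\mc{Q}} \to \mb{R}^{\mc{E}}$ by
\[
(\bl{D}\bl{f})_{(x,y)} = f_y - f_x, \qquad \text{with the convention } f_0 = 0.
\]
Part (b) of the following theorem is \cite[Thm 2]{McCormack}.

\begin{theorem}
\label{thm:cone}
(a) The matrix $\bl{D}$ is injective and $\mc{C}(\mc{Q}) = \{\bl{f} : \bl{D}\bl{f} \geq \bl{0}\}$. These $|\mc{E}|$ inequalities cut out distinct facets.

(b) The following are equivalent: $\mc{C}(\mc{Q})$ is simplicial; $\bl{D}$ is invertible; $\mc{Q}$ has no colliders; the Hasse diagram of $\mc{Q}$ is a disjoint union of trees, each directed away from a root.
\end{theorem}

\begin{proof}
(a) If $x \prec y$ in $\mc{Q}'$, then $f_y - f_x$ is the sum of the entries of $\bl{D}\bl{f}$ along a directed path from $x$ to $y$. This proves the first sentence, and injectivity makes the cone pointed.

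Fix an arrow $(x,y)$. As nothing lies between $x$ and $y$, we can list $\mc{Q}'$ compatibly with its order as follows: the elements strictly below $y$ other than $x$, then $x$, then $y$, then the rest. Let $\bl{f}$ start at $f_0=0$ and increase strictly along the list, except that $f_x = f_y$. Then $\bl{D}\bl{f}$ is zero at $(x,y)$ and positive elsewhere, so near $\bl{f}$ the cone coincides with the halfspace belonging to $(x,y)$. Hence the cone is full-dimensional, and this inequality cuts out a facet that no other inequality does.

(b) Every element of $\mc{Q}$ receives at least one arrow in $\mc{Q}'$, and an element covering $0$ receives only one. So $\mc{Q}$ has no colliders if and only if $|\mc{E}| = |\mc{Q}|$. By (a), this equality is equivalent both to $\bl{D}$ being invertible and to $\mc{C}(\mc{Q})$ being simplicial. The last condition restates the third: an acyclic directed graph is a forest directed away from its roots exactly when no node has two parents.
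\end{proof}

\section{Existence of ND Factorizations and Reduction to Nonnegative Rank}
\label{sec:reduction}

Let $\bl{D}_j$ be the difference matrix of $\mc{P}_j$ and put $\Delta = \otimes_{j=1}^k \bl{D}_j$. The entry of $\Delta \bl{T}$ at the arrows $(x_j,y_j)$ of $\mc{P}_j'$, $j \in [k]$, is
\[
\sum_{z_1 \in \{x_1,y_1\}} \cdots \sum_{z_k \in \{x_k,y_k\}} (-1)^{|\{j \,:\, z_j = x_j\}|}\, T_{z_1 \ldots z_k},
\]
where entries of $\bl{T}$ with an index $0$ are read as zero. Parts (a), (b) and (c) below are respectively Theorem 4, Theorem 5 and the first assertion of Theorem 3 in \cite{McCormack}.

\begin{theorem}
\label{thm:main}
(a) If no $\mc{P}_j$ has a collider, then $\ND(\bl{T}) = \mathrm{rank}_+(\Delta\bl{T})$ for all $\bl{T} \in \mc{N}_{<\infty}$. Here each $\bl{D}_j$ may be replaced by any invertible matrix that maps $\mc{C}(\mc{P}_j)$ onto $\mb{R}^{p_j}_+$.

(b) If at most one $\mc{P}_j$ has a collider, then $\mc{N}_{<\infty} = \{\bl{T} : \Delta\bl{T} \geq \bl{0}\}$, and each of these inequalities cuts out a facet.

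(c) The cones $\mc{N}_{<\infty}$ and $\mc{C}(\mc{P})$ coincide if and only if at most one $\mc{P}_j$ is non-trivial.
\end{theorem}

\begin{proof}
We have $\Delta(\otimes_j \bl{v}^{(j)}) = \otimes_j \bl{D}_j\bl{v}^{(j)}$. So, for any posets, $\Delta$ turns an ND factorization into a nonnegative factorization with the same number of terms. In particular
\begin{equation}
\label{eqn:necessary}
\Delta \bl{T} \geq \bl{0} \quad \text{for every } \bl{T} \in \mc{N}_{<\infty}.
\end{equation}

(a) By Theorem \ref{thm:cone} each $\bl{D}_j$ is invertible and maps $\mc{C}(\mc{P}_j)$ onto the orthant. Hence $\otimes_j \bl{D}_j^{-1}$ turns nonnegative factorizations back into ND factorizations. No other property of the $\bl{D}_j$ was used.

(b) Say $\mc{P}_2,\ldots,\mc{P}_k$ have no colliders. For $j \geq 2$ the columns $\bl{g}^{(j)}_l$ of $\bl{D}_j^{-1}$ form a basis and lie in $\mc{C}(\mc{P}_j)$. Every tensor has a unique expansion
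\begin{equation}
\label{eqn:expansion}
\bl{T} = \sum_{l = (l_2,\ldots,l_k)} \bl{f}_l \otimes \bl{g}^{(2)}_{l_2} \otimes \cdots \otimes \bl{g}^{(k)}_{l_k}, \qquad \bl{f}_l \in \mb{R}^{\mc{P}_1},
\end{equation}
and the mode-one fibres of $\Delta\bl{T}$ are the vectors $\bl{D}_1\bl{f}_l$. Thus $\Delta\bl{T} \geq \bl{0}$ says that every $\bl{f}_l$ is in $\mc{C}(\mc{P}_1)$, and then \eqref{eqn:expansion} is an ND factorization. With \eqref{eqn:necessary} this gives the equality. In the coordinates $(\bl{f}_l)$, the cone $\mc{N}_{<\infty}$ is a Cartesian product of copies of $\mc{C}(\mc{P}_1)$. Each inequality cuts out a facet of one copy, and therefore of the product.

(c) If $\mc{P}_2,\ldots,\mc{P}_k$ are trivial, then $\bl{D}_2,\ldots,\bl{D}_k$ are identity matrices and the $\bl{f}_l$ are the mode-one fibres of $\bl{T}$. So \eqref{eqn:expansion} is an ND factorization whenever $\bl{T} \in \mc{C}(\mc{P})$. Suppose instead that $x_1 \lessdot y_1$ in $\mc{P}_1$ and $x_2 \lessdot y_2$ in $\mc{P}_2$. The indicator $\bl{T}$ of $\{z : z_1 \succeq y_1 \text{ or } z_2 \succeq y_2\}$ lies in $\mc{C}(\mc{P})$. Take these two arrows and an arrow out of $0$ in each remaining mode. The corresponding entry of $\Delta\bl{T}$ is $1 - 1 - 1 + 0 < 0$, so $\bl{T} \notin \mc{N}_{<\infty}$ by \eqref{eqn:necessary}.
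\end{proof}

The remaining assertions of \cite[Thm 3]{McCormack} count extremal rays for products of chains.

\begin{corollary}
Let every $\mc{P}_j$ be a chain. Then $\mc{N}_{<\infty}$ has $\prod_j p_j$ extremal rays, and those of $\mc{C}(\mc{P})$ are in bijection with the non-empty antichains of $\mc{P}$. For $k=2$ there are $\binom{p_1+p_2}{p_1} - 1$ of the latter.
\end{corollary}

\begin{proof}
The invertible map $\Delta$ carries $\mc{N}_{<\infty}$ onto an orthant of dimension $\prod_j p_j$. Any $\bl{f} \in \mc{C}(\mc{P})$ is a conic combination of the indicators of its level sets $\{x: f_x \geq c\}$, which are upsets. Conversely, let $\bl{f}+\bl{g}$ be the indicator of a non-empty upset $\mc{U}$, with $\bl{f},\bl{g} \in \mc{C}(\mc{P})$. Then $\bl{f}$ vanishes off $\mc{U}$. On $\mc{U}$ the function $\bl{f} = 1-\bl{g}$ is both nondecreasing and nonincreasing, so it equals its value at the greatest element of $\mc{P}$. The extremal rays thus correspond to the non-empty upsets, and these correspond to their antichains of minimal elements. For $k=2$ an upset is given by its row lengths $0 \leq l_1 \leq \cdots \leq l_{p_1} \leq p_2$. There are $\binom{p_1+p_2}{p_1}$ such sequences, one of which is zero.
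\end{proof}

\section{Maximum and Typical Ranks}
\label{sec:max}

\subsection{Two Colliders}
\label{sec:collider}

In this subsection $k = 2$, and both posets are $\{x_1,\ldots,x_p\}$, $p \geq 2$, with only the relations $x_i \prec x_p$ for $i<p$. The non-zero elements of the order cone are the positive multiples of the vectors $(\bl{f},1)$ with $\bl{f} \in [0,1]^{p-1}$. So if $T_{pp} = 1$, an ND factorization of $\bl{T}$ with $r$ non-zero terms is the same as a representation of $\bl{T}$ as an expected value,
\begin{equation}
\label{eqn:moment}
\bl{T} = E\big[(\bl{f},1) \otimes (\bl{g},1)\big],
\end{equation}
where $\bl{f},\bl{g} \in [0,1]^{p-1}$ are random vectors on a space of $r$ outcomes, each of positive probability.

\begin{theorem}
\label{thm:collider}
If $m,n$ are positive integers with $m \leq 2^{p-n}$ and $n \leq 2^{p-m}$, then some matrix in $\mc{N}_{<\infty}$ has ND rank exactly $mn$.
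\end{theorem}

\begin{proof}
Name the coordinates $\bl{f} = (a_1,\ldots,a_{m-1},\bl{y})$ and $\bl{g} = (b_1,\ldots,b_{n-1},\bl{z})$, and set
\[
a_m = 1 - \sum_{s<m} a_s, \qquad b_n = 1 - \sum_{t<n} b_t.
\]
Fix distinct $\bl{u}_1,\ldots,\bl{u}_m \in \{0,1\}^{p-n}$ and distinct $\bl{w}_1,\ldots,\bl{w}_n \in \{0,1\}^{p-m}$. Define $\bl{T}$ by \eqref{eqn:moment}, using the uniform distribution on $[m] \times [n]$ and, at the outcome $(s,t)$, the values
\[
(a_1,\ldots,a_m) = \bl{e}_s, \quad \bl{z} = \bl{u}_s, \qquad (b_1,\ldots,b_n) = \bl{e}_t, \quad \bl{y} = \bl{w}_t.
\]
Then $\ND(\bl{T}) \leq mn$. The matrix $\bl{T}$ determines the expectation of any affine function of $\bl{f}$ times any affine function of $\bl{g}$. Hence \emph{every} representation \eqref{eqn:moment} of $\bl{T}$ satisfies, for $s \in [m]$ and $t \in [n]$,
\[
E[a_s(\bl{z} - \bl{u}_s)] = \bl{0}, \qquad E[b_t(\bl{y} - \bl{w}_t)] = \bl{0}, \qquad E[a_s b_t] = \tfrac{1}{mn}.
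\]
Since $\bl{u}_s$ is a vertex of the cube, each coordinate of $\bl{z} - \bl{u}_s$ is always nonnegative or always nonpositive. So, provided that $a_s$ is always nonnegative, the first equation gives
\begin{equation}
\label{eqn:force}
a_s \neq 0 \;\Longrightarrow\; \bl{z} = \bl{u}_s \quad \text{at every outcome.}
\end{equation}
This applies to all $s<m$. The $\bl{u}_s$ are distinct, so at each outcome at most one of $a_1,\ldots,a_{m-1} \in [0,1]$ is non-zero. It follows that $a_m \geq 0$, and \eqref{eqn:force} applies to $s=m$ as well.

Thus at each outcome at most one of $a_1,\ldots,a_m$ is non-zero, and by symmetry the same is true of $b_1,\ldots,b_n$. Each outcome therefore contributes to at most one of the $mn$ positive numbers $E[a_sb_t]$, so there are at least $mn$ outcomes.
\end{proof}

The bound $2(p-1)$ and the case $p=3$ in the next statement make up \cite[Thm 7]{McCormack}.

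\begin{corollary}
\label{cor:collider}
The maximum ND rank $R_p$ for these posets satisfies
\[
\max\big\{2(p-1),\; (p - \lceil \log_2 p \rceil)^2\big\} \leq R_p \leq \min\big\{2^{p-1},\; p^2\big\}.
\]
In particular $R_3 = 4$, and $R_p/p^2 \to 1$ as $p \to \infty$.
\end{corollary}

\begin{proof}
For the lower bounds take $(m,n) = (2,p-1)$, which is allowed because $p-1 \leq 2^{p-2}$, and $m = n = p - \lceil \log_2 p \rceil$, which is allowed because then $2^{p-m} \geq p$. The order cone is generated by the $2^{p-1}$ vectors $(\bl{f},1)$ with $\bl{f} \in \{0,1\}^{p-1}$. Expanding the left factors of an ND factorization in these generators and collecting terms gives $R_p \leq 2^{p-1}$. Finally $R_p \leq p^2$ by Carath\'eodory's theorem, which says that a conic combination of vectors in $\mb{R}^d$ is a conic combination of at most $d$ of them.
\end{proof}

As an illustration, take $p=4$ and $(m,n) = (2,3)$, with the codes $1,0$ for the $\bl{u}_s$ and $(1,0),(0,1),(0,0)$ for the $\bl{w}_t$. This gives a matrix of ND rank six:
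\[
6\,\bl{T} = \begin{bmatrix} 1&1&3&3 \\ 2&0&1&2 \\ 0&2&1&2 \\ 2&2&3&6 \end{bmatrix}.
\]
The test matrices in \cite{McCormack} are conic combinations of the matrices $\bl{v} \otimes \bl{v}$ with $\bl{v}$ extremal. These are symmetric and satisfy $T_{ii} = T_{ip}$, so they lie in a space of dimension $\binom{p}{2}+1$. By Carath\'eodory's theorem, no matrix of that form can give the asymptotically sharp bound.

\subsection{One Simplicial Cone}

The next result is \cite[Thm 6]{McCormack}. The idea of the proof is the original one, written in terms of \eqref{eqn:expansion} so that no cases need to be distinguished.

\begin{theorem}
Let $k=2$ and let $\mc{C}(\mc{P}_j)$ have $q_j$ extremal rays. When $\mc{C}(\mc{P}_2)$ is simplicial, the maximum ND rank equals $\min(q_1,q_2)$.
\end{theorem}

\begin{proof}
Expanding the factors of mode $j$ in extremal rays and collecting terms gives $\ND(\bl{T}) \leq q_j$. Now choose the $p_2 = q_2$ vectors $\bl{f}_l \in \mc{C}(\mc{P}_1)$ in \eqref{eqn:expansion} to include generators of $\min(q_1,q_2)$ different extremal rays. An ND factorization $\bl{T} = \sum_i \bl{a}_i \otimes \bl{b}_i$ gives the conic combinations $\bl{f}_l = \sum_i (\bl{D}_2\bl{b}_i)_l\, \bl{a}_i$. So each of those rays is generated by one of the $\bl{a}_i$.
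\end{proof}

\subsection{Typical Ranks}

A rank is \textbf{typical} if the tensors having that rank contain a non-empty open set. Let $r_{Re}$ be the least typical real rank in $\mb{R}^{\mc{P}}$ and let $R$ be the maximum ND rank. The following theorem combines \cite[Thms 8, 9]{McCormack}. Its proof uses the closedness argument of Lim and Comon \cite{LimComon} and follows Bernardi, Blekherman and Ottaviani \cite[Thm 2.2]{BBO}, a route pointed out for the nonnegative rank in \cite[Rem 3.9]{SMS}. The Jacobian step is as in \cite{SMS}.

\begin{theorem}
The number $R$ is a typical ND rank, and so is every $r$ with $r_{Re} \leq r \leq R$.
\end{theorem}

\begin{proof}
The set $\mc{N}_{\leq 1}$ is closed, as it consists of the nonnegative multiples of a compact set of unit tensors. The terms in an ND factorization of $\bl{T}$ lie entrywise between $\bl{0}$ and $\bl{T}$, so passing to subsequences shows that every $\mc{N}_{\leq r}$ is closed.

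Let $\mc{U}$ be the interior of $\mc{N}_{\leq r}$. If $r=R$ then $\mc{U} \neq \emptyset$, since the convex cone $\mc{N}_{<\infty}$ spans $\mb{R}^{\mc{P}}$. If $r \geq r_{Re}$, the polynomial map $(\bl{v}^{(ij)}) \mapsto \sum_{i=1}^r \otimes_j \bl{v}^{(ij)}$ on unconstrained vectors has an image of positive measure. Its critical values have measure zero by Sard's theorem, so some minor of order $|\mc{P}|$ of its Jacobian is a non-zero polynomial. That minor is non-zero at some point with every $\bl{v}^{(ij)}$ interior to $\mc{C}(\mc{P}_j)$. The map is open near this point, so again $\mc{U} \neq \emptyset$.

Suppose that $r$ is not typical. Then the open set $\mc{U} \setminus \mc{N}_{\leq r-1}$ is empty. Hence $\mc{U} + \mc{N}_{\leq 1}$ is an open subset of $\mc{N}_{\leq r}$, and so lies in $\mc{U}$. Iterating gives $\mc{U} + \mc{N}_{<\infty} \subseteq \mc{U} \subseteq \mc{N}_{\leq r-1}$. As $\mc{U}$ is invariant under positive scaling, $\bl{0}$ is in its closure. Therefore $\mc{N}_{<\infty} \subseteq \mc{N}_{\leq r-1}$, contradicting $r \leq R$.
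\end{proof}

For the posets of Section \ref{sec:collider} we have $r_{Re} = p$. Every integer from $p$ up to the lower bound in Corollary \ref{cor:collider} is therefore a typical ND rank.

\section{Conclusion and Future Directions}

The existence and reduction theory for ND factorizations follows from counting the rows of the difference matrix, and the effect of colliders on the rank is visible in one explicit matrix. For two colliders the maximum rank lies between $p^2 - O(p \log p)$ and $p^2$. Its exact value for $p \geq 4$ is not determined here, and it would be interesting to know whether the logarithm is necessary. The question raised in \cite{McCormack} of finding the maximum ND rank for arbitrary order cones is also left open.

\end{document}
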